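# Quantile Regression of Unit-Specific Marginal Effects in Hierarchical Data: The Minimax Rate and the Unit Size Needed for Root-n Inference

Claude

*Autonomous unpublished manuscript*

**Abstract** We study a two-level model in which each of $n$ units has its own nonparametric regression function, observed with noise at $k$ random points. A derivative of this function at a given point is the latent response of a linear quantile regression on bounded unit-level covariates. The functions are $\beta$-Hölder, and the level-2 error has an $\alpha$-Hölder distribution function with positive density at the quantile. The level-1 errors are conditionally independent with mean zero and bounded variance, and their laws may differ between units. The design density is unknown, common to all units, and locally bounded above and below. For known smoothness, we determine the minimax rate for the level-2 coefficients up to constant factors, for all $n\ge3$ and $k\ge1$. For fixed $k$ the coefficients are determined only to order $k^{-\alpha}$ in the worst case. We find the order of $k$ that is necessary and sufficient for root-$n$ estimation. Above this threshold, and for $\alpha>1$, an explicit estimator is first-order equivalent to quantile regression on the unobserved derivatives.

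**Keywords** hierarchical models, quantile regression, marginal effects, minimax rate, U-statistics

**MR(2000) Subject Classification** 62G05, 62G08, 62G20

## 1 Introduction

Data on pupils within schools, or on repeated scans of the same animal, are often collected to learn how an effect varies between units. The hierarchical linear model [1] describes this variation by

$$Y_{ij}=X_{ij}^T\theta_i+\epsilon_{ij},\qquad \theta_i=W_i\gamma+U_i,\tag{1.1}$$

with normal errors at both levels.

Tian, Tang and Chan [2] proposed to drop normality and level-1 linearity. Their level-1 model is an unknown function with heteroscedastic errors. Its value and partial derivatives at a point, the marginal effects, become the responses at level 2. Their aim was to obtain level-2 coefficients that vary with the quantile level, in the spirit of Koenker and Bassett [3]. In their Lemma 1, however, the dependence on the level can be absorbed by an error quantile, and their limit theory treats all responses as independent. This leaves open how well the quantiles of the unit-specific marginal effects can be estimated, and how large the units must be.

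Several neighbouring problems have been studied. Ma, Peng and Fu [4] regress quantiles of latent features of polynomial trajectories. Jochmans and Weidner [5] correct quantiles computed from unbiased noisy measurements and obtain root-$n$ inference when $n/k^4\to0$. Galvao, Hounyo and Lin [6] treat a fixed array of coefficients. Two observations per unit identify distributions of marginal effects under structural restrictions that we do not impose [7, 8]. For the mean of random curves, minimax rates are given by Cai and Yuan [9].

The closest minimax results concern two-level sampling without a level-1 regression. For the law of a latent binomial probability, the Wasserstein rate is $1/k$ when $k\lesssim\log n$, and $(k\log n)^{-1/2}$ when $\log n\lesssim k\le n^{2/9-\epsilon}$ [10, 11]. Bourarach, Heck and Patilea [12] find similar regimes for the mean and covariance of random quantile functions. With a nonparametric level 1, every estimate of a marginal effect also carries a smoothing bias. This bias differs between units and may depend arbitrarily on the effect itself. We know of no minimax result for this problem.

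We keep the level-1 model of [2] and place the quantile restriction on the level-2 error. Consider a derivative of order $|\nu|<\beta$ of a $\beta$-Hölder function of $d$ variables, and let $\alpha\ge1$ be the smoothness of the level-2 distribution function. One unit determines its own effect at the rate $k^{-r}$, where $r=(\beta-|\nu|)/(2\beta+d)$ [13]. Write $\lambda=\log n$ and

$$T_1=(nk)^{r/(r+\alpha)},\quad \Lambda=\log\big(e+T_1k^{-r}\lambda^{1-r}\big),\quad L=\min\{k,\Lambda^2/\lambda\},\quad T_2=k^rL^{1-r}.\tag{1.2}$$

Under Assumptions 1–4 below, we prove that the minimax rate is

$$\rho_{n,k}=n^{-1/2}+T_1^{-\alpha}+T_2^{-\alpha}.\tag{1.3}$$

Formally setting $r=1/2$ and $\alpha=1$ recovers the rates of [10, 11]. The second term of (1.3) is the cost of the smoothing bias. The factor $\Lambda^2/\lambda$ reflects the interaction of biases at about $\log n$ different bandwidths.

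Our estimator combines Poisson randomization of a power series [14] with a sparse-grid truncation over bandwidths [15]. Related truncations of U-statistics appear in Robins et al. [16]. One lower bound uses moment matching, as in [10, 11, 17]. Another uses a prior under which the perturbations at all scales are harmonics of one random phase.

Section 2 gives the model and the estimator, and Section 3 the results. Section 4 works out special cases and Section 5 concludes. All proofs are in the Appendix.

## 2 The Models and Estimation

We place the point of interest at $x=0$. Let $Q=[-1,1]^d$, let $|x|$ be the maximum norm, and let $\underline\beta$ be the largest integer below $\beta>0$. Fix a multi-index $\nu$ with $|\nu|\le\underline\beta$, so that $0<r<1/2$, and a level $\tau\in(0,1)$. We observe $W_i\in\mathbb R^q$ and $(X_{ij},Y_{ij})$ for $i\le n$ and $j\le k$, where

$$\text{Level 1:}\quad Y_{ij}=m_i(X_{ij})+\epsilon_{ij},\tag{2.1}$$

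$$\text{Level 2:}\quad \theta_i:=\partial^\nu m_i(0)=W_i^T\gamma+U_i,\qquad P(U_i\le0\mid W_i)=\tau.\tag{2.2}$$

The target is $\gamma=\gamma_\tau(0)$. The cases $|\nu|=0,1$ give the components of the level-2 response in [2].

The assumptions of Section 3 involve a bound $M$. Constants $c,C>0$ depend only on $d,q,\nu,\alpha,\beta,\tau,M$, and may change between occurrences. For $\mathbf l=(l_1,\dots,l_p)$ we write $|\mathbf l|=l_1+\dots+l_p$.

We shall estimate the indicator $\mathbf 1(\theta_i\le y)$ with very small bias, without first estimating $\theta_i$ accurately. The starting point is the following identity, a case of the Fock space isometry for Poisson processes [18].

**Lemma 1** *Let $Z_1,Z_2,\dots$ be i.i.d., and let $N$ be an independent Poisson variable with mean $\kappa$. Let $G$ be entire, with $|G^{(p)}(0)|\le C_1^{p+1}$ for some $C_1$. For square-integrable $g$, put*

$$\mathcal U[g]=\sum_{p=0}^N\frac{G^{(p)}(0)}{\kappa^p}\sum_{j_1<\dots<j_p\le N}g(Z_{j_1})\cdots g(Z_{j_p}).$$

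*Then $E\,\mathcal U[g]=G(Eg)$ and*

$$E\,\mathcal U[g]\,\mathcal U[\tilde g]=\sum_{p\ge0}\frac{(Eg\tilde g)^p}{\kappa^pp!}\,G^{(p)}(Eg)\,G^{(p)}(E\tilde g).$$

Fix a smooth even function $\zeta$ with values in $[0,1]$, supported in $[-1,1]$ and equal to one on $[-1/2,1/2]$. Let $\phi$ have Fourier transform $\zeta$, and put $\Phi(t)=\int_{-\infty}^t\phi$. For a small constant $\varepsilon\in(0,1]$, set

$$L_0=\varepsilon L,\quad a=(L_0/k)^r,\quad T=\min\{T_1,L_0/a,n^{2/3}\},\quad J=\lfloor r\log(nL_0/T)\rfloor .$$

For $l\ge0$ let $a_l=ae^{-l}$ and $h_l=a_l^{1/(\beta-|\nu|)}$.

Two conventions cover extreme sample sizes. If $\min(n,k)$ is below a large constant, we take $\hat\gamma=0$. Otherwise, if $n>e^{c_0k}$ for a small constant $c_0$, we keep only $\lfloor e^{c_0k}\rfloor$ units and redefine $n$ accordingly.

Divide each unit into three blocks of size $k'=\lfloor k/3\rfloor$. Singular matrices below are given generalized inverses.

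**Step 1** Let $\mathbf p(x)=(x^\mu/\mu!)_{|\mu|\le\underline\beta}\,\mathbf 1(x\in Q)$. From the covariates of all the first blocks, compute for $0\le l\le J$

$$\hat\Sigma_l=\frac1{nk'h_l^d}\sum_{i,j}\mathbf p(X_{ij}/h_l)\mathbf p(X_{ij}/h_l)^T,\qquad K_l(x)=h_l^{-|\nu|-d}\,e_\nu^T\hat\Sigma_l^{-1}\mathbf p(x/h_l),$$

where $e_\nu$ selects the entry indexed by $\nu$. Put $K_{-1}=0$.

**Step 2** Cut the second block of unit $i$ into groups of a fixed, sufficiently large size. In each group, fit a polynomial of degree at most $\underline\beta$ by least squares to the points with $X_{ij}\in Q$. Let $\hat P_i$ be the coefficientwise median of these fits, and put

$$\hat\theta_i=\partial^\nu\hat P_i(0),\qquad \delta_{il}(X,Y)=\{K_l(X)-K_{l-1}(X)\}\{Y-\hat P_i(X)\}.$$

**Step 3** Let $Z_{i1},Z_{i2},\dots$ be the pairs in the third block. Draw independent Poisson variables $N_i$ with mean $\kappa=k'/2$. If $N_i\le k'$, compute

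$$\Psi_i^0(y)=\sum_{p=0}^{N_i}\Big(\frac{-T}{\kappa}\Big)^p\Phi^{(p)}\big(T(y-\hat\theta_i)\big)\sum_{j_1<\dots<j_p\le N_i}\ \sum_{l_s\ge0,\ |\mathbf l|\le J}\ \prod_{s=1}^p\delta_{il_s}(Z_{ij_s}),\tag{2.3}$$

and let $\Psi_i(y)$ be $\Psi_i^0(y)$ clipped to $[-n,n]$. If $N_i>k'$, put $\Psi_i=0$.

**Step 4** Put $H_i(b)=W_i\{\Psi_i(W_i^Tb)-\tau\}$. Starting from $b_0=0$, run the Robbins–Monro recursion [19]

$$b_i=\operatorname{Proj}_{\{\|b\|\le M\}}\Big\{b_{i-1}-\frac{4M^5}{i+1}H_i(b_{i-1})\Big\},\qquad\hat\gamma=b_n.$$

**Remark** The inner sums in (2.3) are sums of coefficients of $\prod_j\{1+t\sum_lz^l\delta_{il}(Z_{ij})\}$. The estimator therefore needs only polynomially many arithmetic operations and evaluations of $\Phi^{(p)}$.

For inference we add one Newton step. Let $n_0=\lceil n/\lambda\rceil$ and $\hat S(b)=(n-n_0)^{-1}\sum_{i>n_0}H_i(b)$. Let $\hat\Delta$ have columns $n^{1/4}\{\hat S(b_{n_0}+n^{-1/4}e_j)-\hat S(b_{n_0})\}$, $j\le q$, and define

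$$\check\gamma=b_{n_0}-\hat\Delta^{-1}\hat S(b_{n_0}).$$

## 3 Asymptotic Results

For a function on $\mathbb R$, let $\|\cdot\|_\alpha$ denote the usual Hölder norm. It is the sum of the supremum norms of the derivatives of orders $0,\dots,\lceil\alpha\rceil-1$ and the Hölder constant, with exponent $\alpha+1-\lceil\alpha\rceil$, of the last of them.

**Assumption 1** *The units are i.i.d. Unit $i$ has a latent characteristic $V_i$ that determines $W_i$ and $m_i$. Given $V_i$, the pairs $(X_{ij},Y_{ij})$ are i.i.d., and $X_{ij}$ has a density $f$ that does not depend on $V_i$. On $Q$ we have $1/M\le f\le M$, $E(\epsilon_{ij}\mid X_{ij},V_i)=0$ and $E(\epsilon_{ij}^2\mid X_{ij},V_i)\le M$.*

**Assumption 2** *$|\partial^\mu m_i(x)-\partial^\mu m_i(x')|\le M|x-x'|^{\beta-\underline\beta}$ for $|\mu|=\underline\beta$ and $x,x'\in Q$.*

**Assumption 3** *$W_i$ contains an intercept, $\|W_i\|\le M$, $\|\gamma\|\le M$, and the eigenvalues of $\Omega=EW_iW_i^T$ are at least $1/M$.*

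**Assumption 4** *The conditional distribution function $F(\cdot\mid w)$ of $U_i$ given $W_i=w$ satisfies $\|F(\cdot\mid w)\|_\alpha\le M$, with $\alpha\ge1$. Its density is at least $1/M$ on $[-1/M,1/M]$.*

Let $\mathcal P$ be the class of laws satisfying (2.1), (2.2) and Assumptions 1–4. Throughout, $M$ exceeds a constant depending only on $d,q,\nu,\alpha,\beta,\tau$, so that $\mathcal P$ contains the laws used in the lower bounds.

**Remark** The Taylor coefficients of $m_i$ at zero need not have any moments. Cauchy random effects, as in the simulations of [2], are therefore allowed. The design density need not be continuous.

We first state four lemmas. The first two are elementary.

**Lemma 2** *Let $u\ge0$ and let $J\ge0$ be an integer. Then*

$$\sum_{p\ge1}\frac{u^p}{p!}\sum_{l_s\ge1,\ |\mathbf l|\ge J}e^{-\varrho|\mathbf l|}\le3u\,e^{-\varrho J}e^{2u+2\sqrt{uJ}}\qquad(\varrho\ge1),\tag{3.1}$$

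$$\sum_{p\ge1}\frac{u^p}{p!}\sum_{l_s\ge0,\ |\mathbf l|\le J}e^{\varrho|\mathbf l|}\le\frac{2u}{1-e^{-\varrho}}\,e^{\varrho J}e^{6u+3\sqrt{uJ}}\qquad(\varrho>0).\tag{3.2}$$

**Lemma 3** *Suppose vectors $f_l$ in a Hilbert space satisfy $|\langle f_l,f_{l'}\rangle|\le Cv_lv_{l'}e^{-c|l-l'|}$ with $v_l>0$. Then there is a constant $C'$ such that, for all $p$ and all real $c_{\mathbf l}$,*

$$\Big\|\sum_{\mathbf l}c_{\mathbf l}\,f_{l_1}\otimes\dots\otimes f_{l_p}\Big\|^2\le C'^p\sum_{\mathbf l}c_{\mathbf l}^2\,v_{l_1}^2\cdots v_{l_p}^2 .$$

The next lemma shows that $\Psi_i$ can replace the unobserved indicator.

**Lemma 4** *Let $\min(n,k)$ be large and $n\le e^{c_0k}$. There is an event $\mathcal E$, determined by the first-block covariates, with $P(\mathcal E^c)\le Ce^{-cT}$ and the following property. Conditionally on these covariates, on $\mathcal E$ and for all $y$,*

$$\big|E\{\Psi_i(y)-\mathbf 1(\theta_i\le y)\mid W_i\}\big|\le C(T^{-\alpha}+n^{-1}),$$

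$$E\big[\{\Psi_i(y)-\mathbf 1(\theta_i\le y)\}^2\mid W_i\big]\le C(T^{-1}+nT_1^{-2\alpha}).$$

The last lemma produces pairs of laws that are hard to distinguish. In it, $\|\cdot\|$ is the $L_2$ norm for the uniform distribution on $Q^p$.

**Lemma 5** *Let $\xi$ have law $\Pi$. Let the functions $B_\xi$ satisfy Assumption 2, with $|B_\xi|\le1/2$, $\int B_\xi\,d\Pi=0$ and $t_\xi:=\partial^\nu B_\xi(0)\in[-1,1]$. Let $u(A,\xi)$ satisfy $|u|\le C/(1+A^2)$ and $\int u(A,\xi)\,d\Pi=0$ for every $A\in\mathbb R$. Define*

$$D(y)=\iint\mathbf 1(A+t_\xi\le y)\,u(A,\xi)\,dA\,d\Pi,$$

$$\chi=\exp\Big(2k\int\|B_\xi\|^2d\Pi\Big)\sum_{p=1}^k\frac{(2k)^p}{p!}\int\Big\|\int u(A,\xi)B_\xi^{\otimes p}\,d\Pi\Big\|^2(1+A^2)\,dA .$$

*If $\|D\|_\alpha\le C$, then $\mathcal P$ contains two laws whose coefficients differ by at least $c\sup_{|y|\le1}|D(y)|$ and for which the data of one unit have chi-square divergence at most $C\chi$.*

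Our main result is the following.

**Theorem 1** *Under Assumptions 1–4, for all $n\ge3$ and $k\ge1$:*

(a) *$\sup_{\mathcal P}E\|\hat\gamma-\gamma\|^2\le C\rho_{n,k}^2$.*

(b) *Every estimator $\tilde\gamma$ satisfies $\sup_{\mathcal P}P(\|\tilde\gamma-\gamma\|\ge c\rho_{n,k})\ge c$.*

(c) *There are two laws in $\mathcal P$ that give the same distribution of the data and whose coefficients differ by at least $ck^{-\alpha}$.*

Since $\rho_{n,k}\to k^{-\alpha}$ as $n\to\infty$, parts (a) and (c) show that the largest identified set has diameter of exact order $k^{-\alpha}$.

**Remark** Part (c) uses the freedom of the error law to vary between units. When $k\ge\log n$, this freedom matters little. If the errors are known to be standard normal, (b) then remains true with $L$ replaced by $\lambda$ in $T_2$. This changes the rate by at most a power of $\log n$.

The next theorem gives the required unit size. Put

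$$s_1=\frac1{2r}+\frac1{2\alpha}-1,\qquad s_2=\frac1{2r\alpha},\qquad k_n^*=\begin{cases}n^{s_1},&s_1>s_2,\\[2pt] n^{s_1}\{\log n/(\log\log n)^2\}^{1/r-1},&s_1=s_2,\\[2pt] n^{s_2}(\log n)^{1-1/r},&s_1<s_2.\end{cases}$$

**Theorem 2** *Let $k=k_n$ and $n\to\infty$. An estimator that is root-$n$ consistent uniformly over $\mathcal P$ exists if and only if $\liminf k_n/k_n^*>0$.*

Above the threshold, nothing is lost to first order by not observing the $\theta_i$.

**Theorem 3** *Let $\alpha>1$ and $k_n/k_n^*\to\infty$, and put $\Delta=E\{F'(0\mid W_i)W_iW_i^T\}$. Uniformly over $\mathcal P$, we have $\hat\Delta=\Delta+o_P(1)$ and the Bahadur representation*

$$\sqrt n(\check\gamma-\gamma)=\Delta^{-1}\frac1{\sqrt n}\sum_{i=1}^nW_i\{\tau-\mathbf 1(U_i\le0)\}+o_P(1).$$

*In particular, for each law in $\mathcal P$, $\sqrt n(\check\gamma-\gamma)$ converges in distribution to $N(0,\tau(1-\tau)\Delta^{-1}\Omega\Delta^{-1})$.*

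This is the representation of the Koenker–Bassett estimator computed from the latent $\theta_i$. Wald intervals follow from $\hat\Delta$ and the sample version of $\Omega$.

## 4 Examples

**Example I** *Regimes of the rate.* Fix $\epsilon>0$. Formula (1.3) simplifies as follows.

| Unit size | Order of $\rho_{n,k}$ |
|---|---|
| $k\le\log n$ | $k^{-\alpha}$ |
| $\log n\le k\le n^{(1-\epsilon)/(r+\alpha-1)}$ | $n^{-1/2}+k^{-r\alpha}(\log n)^{-(1-r)\alpha}$ |
| $k\ge n^{(1+\epsilon)/(r+\alpha-1)}$ | $n^{-1/2}+(nk)^{-r\alpha/(r+\alpha)}$ |

Until the term $n^{-1/2}$ dominates, additional units are useless in the first range. They help logarithmically in the second and polynomially in the third.

**Example II** *Quantiles of growth rates.* Let $d=1$ and $\theta_i=m_i'(0)$, and let the level-2 density be Lipschitz, so that $\alpha=2$. The table compares $k_n^*$ with the size $n^{1/(2r)}$ needed to estimate an individual slope to accuracy $n^{-1/2}$.

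| $\beta$ | $n^{1/(2r)}$ | $k_n^*$ |
|---|---|---|
| 2 | $n^{5/2}$ | $n^{7/4}$ |
| 3 | $n^{7/4}$ | $n$ |
| 4 | $n^{3/2}$ | $n^{3/4}(\log n)^2/(\log\log n)^4$ |
| 7 | $n^{5/4}$ | $n^{5/8}(\log n)^{-3/2}$ |

The row $\beta=4$ shows that the transition described by $\Lambda$ occurs for ordinary smoothness values.

## 5 Conclusion

Under Assumptions 1–4, we have found the minimax rate for quantile regression of latent marginal effects, the worst-case size of the identified set, and the unit size needed for root-$n$ estimation.

The results concern one point and one quantile level. The estimator is tuned with $\alpha$, $\beta$ and $M$. We have not optimized its constants or studied it numerically. Adaptation to unknown smoothness, designs that depend on the unit, and level-1 errors with infinite variance remain open.

## Appendix

We use the following consequences of (1.2):

$$1\le\Lambda\le C\lambda,\qquad \frac1\lambda\le L\le C\Lambda,\qquad T_2\le k,\qquad \Lambda\ge\frac r{r+\alpha}\{\lambda-(r+\alpha-1)\log k\}.\tag{A1}$$

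The last inequality shows that either $\Lambda\ge c\lambda$ or $k\ge n^c$. Hence $T_2\to\infty$ as $\min(n,k)\to\infty$.

**Proof of Lemma 1** The expected number of $p$-subsets of $\{1,\dots,N\}$ is $\kappa^p/p!$, which gives the mean.

Now consider ordered pairs of subsets with $p$ common elements and with $s$ and $s'$ further elements, respectively. Their expected number is $\kappa^{p+s+s'}/(p!\,s!\,s'!)$. Thus

$$E\,\mathcal U[g]\,\mathcal U[\tilde g]=\sum_{p,s,s'}\frac{(Eg\tilde g)^p(Eg)^s(E\tilde g)^{s'}}{\kappa^p\,p!\,s!\,s'!}\,G^{(p+s)}(0)\,G^{(p+s')}(0).$$

The series converges absolutely, also with $|g|$ and $|\tilde g|$ in place of $g$ and $\tilde g$. Summing over $s$ and $s'$ completes the proof. $\square$

**Proof of Lemma 2** An integer $w$ has at most $w^{p-1}/(p-1)!$ compositions into $p$ positive parts. Since $\sum_jx^j/j!^2\le e^{2\sqrt x}$, the left side of (3.1) is at most $u\sum_{w\ge J}e^{-\varrho w+2\sqrt{uw}}$. Now use $2\sqrt{uw}\le2\sqrt{uJ}+2u+(w-J)/2$.

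For (3.2), the sum over $l_1$ is at most $e^{\varrho J}/(1-e^{-\varrho})$. With $j=p-1$, the other indices can be chosen in $\binom{J+j}{j}\le(2J)^j/j!+(2e)^j$ ways. Summing over $j$ gives the bound. $\square$

**Proof of Lemma 3** The Gram matrix of the vectors $f_l/v_l$ has bounded absolute row sums, so its operator norm is at most some $C'$. The Gram matrix of their $p$-fold tensor products is its $p$-th Kronecker power, which has norm at most $C'^p$. $\square$

**Proof of Lemma 4** We drop the index $i$.

*Tuning.* For large $\min(n,k)$ we have $T\ge1$ and $0\le J\le C\lambda$. The definitions give

$$Ta\le L_0,\qquad (T/nk)^r\le a_J\le e\,(T/nk)^r.\tag{A2}$$

Let $\Theta=\exp\{C(L_0+\sqrt{L_0J})\}$, where $C$ is a fixed constant, independent of $\varepsilon$, large enough for (A6) and (A7) below. By (A1), $\Theta\le\exp(C\sqrt\varepsilon\Lambda)$, and we choose $\varepsilon$ so that $\Theta\le e^{r\Lambda/2}$.

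If $\Lambda\ge2$, then $T_1\ge k^r\lambda^{r-1}e^\Lambda/2$, while $T\le T_2\le k^r\lambda^{r-1}\Lambda^2$. Since also $T\le T_1$, we have $T/T_1\le Ce^{-\Lambda/2}$ in every case. Therefore $\Theta\le C(T_1/T)^r$, and

$$\Theta a_J\le C(T_1/nk)^r=CT_1^{-\alpha}.\tag{A3}$$

*The design.* The matrix $\Sigma_l=E\hat\Sigma_l=\int_Q\mathbf p(x)\mathbf p(x)^Tf(h_lx)\,dx$ has eigenvalues in some interval $[c_1,C]$. Let $\mathcal E$ be the event that $\|\hat\Sigma_l-\Sigma_l\|\le c_1h_l^\beta/2$ for all $l\le J$.

By (A2), $nkh_l^{2\beta+d}=nka_l^{1/r}\ge Te^{(J-l)/r}$. Bernstein's inequality, applied entrywise, gives

$$P(\mathcal E^c)\le C\sum_{l\le J}\exp(-cTe^{(J-l)/r})\le Ce^{-cT}.$$

The first-block covariates are independent of the latent characteristics and of the other blocks. We fix them in $\mathcal E$.

*The centring.* Let $P_0$ be the Taylor polynomial of $m$ at zero of degree $\underline\beta$. Then $|m(x)-P_0(x)|\le C|x|^\beta$ on $Q$.

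For a large enough group size, the Gram matrix of a group has smallest eigenvalue at least $c$ with probability at least $7/8$. The group's fit minus $P_0$ is the least squares fit to $Y-P_0(X)$, and this response has bounded second moment on $\{X\in Q\}$. By Markov's inequality, the coefficients of that difference are at most $C$ in absolute value with probability at least $3/4$.

By Hoeffding's inequality, the coefficients of $\hat P-P_0$ are then bounded by $C$, except with probability $Ce^{-ck}$ given $V$. Also $P(N>k')\le e^{-ck}$. For small $c_0$, both probabilities are at most $Cn^{-3}$.

Extend the third block to an infinite i.i.d. sequence, so that (2.3) is always defined. Until the last step, we condition on $V$ and on a $\hat P$ satisfying the above bound.

*The scores.* Put $\theta^*=\theta-\hat\theta$. For $x\in Q$,

$$(m-\hat P)(h_lx)=\mathbf p(x)^T\mathbf c+O(h_l^\beta),$$

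where $\mathbf c$ is bounded and $e_\nu^T\mathbf c=h_l^{|\nu|}\theta^*$. Consequently

$$E[K_l(X)\{Y-\hat P(X)\}]=h_l^{-|\nu|}e_\nu^T\hat\Sigma_l^{-1}\{\Sigma_l\mathbf c+O(h_l^\beta)\}=\theta^*+O(a_l).$$

Write $\bar\delta_l=E\delta_l$ for $l\le J$, and $\bar\delta_{J+1}=\theta^*-\sum_{l\le J}\bar\delta_l$. Then

$$|\bar\delta_0-\theta^*|\le Ca,\qquad|\bar\delta_l|\le Ca_l\quad(1\le l\le J+1).\tag{A4}$$

Moreover, $|\delta_l|\le Ch_l^{-|\nu|-d}|Y-\hat P(X)|\,\mathbf 1(X\in Q,\ |X|\le Ch_l)$. Hence Lemma 3 applies to the $\delta_l$, with $v_l^2=h_l^{-2|\nu|-d}=a_l^{2-1/r}$.

*Conditional bias.* Let $G(t)=\Phi(T(y-\hat\theta-t))$ and $\varpi=(1+T|y-\theta|)^{-2}$. Two integrations by parts in the Fourier inversion formula give $|\Phi^{(p)}(t)|\le C2^p(1+|t|)^{-2}$ for $p\ge1$. By (A4),

$$|G^{(p)}(\bar\delta_0)|\le C(2T)^p(1+Ta)^2\varpi\qquad(p\ge1).\tag{A5}$$

Put $g_z=\sum_{l\le J}z^l\delta_l$. Then $\Psi^0(y)$ is the sum of the coefficients of $z^0,\dots,z^J$ in $\mathcal U[g_z]$. Absolute convergence allows us to compare coefficients in Lemma 1. Expanding $G$ about $\bar\delta_0$, we obtain

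$$G(\theta^*)-E\Psi^0(y)=\sum_{p\ge1}\frac{G^{(p)}(\bar\delta_0)}{p!}\sum_{1\le l_s\le J+1,\ |\mathbf l|>J}\bar\delta_{l_1}\cdots\bar\delta_{l_p}.$$

Here $G(\theta^*)=\Phi(T(y-\theta))$. By (A4), (A5) and (3.1) with $u=CTa\le CL_0$,

$$|E\Psi^0(y)-\Phi(T(y-\theta))|\le C\,\Theta\,Ta_J\,\varpi.\tag{A6}$$

*Conditional variance.* Let $c_{p,w}$ be the coefficient of $z^w$ in $G^{(p)}(Eg_z)$. Apply the second identity of Lemma 1 to $g_z$ and $g_{z'}$, and sum the coefficients of degree at most $J$ in each variable. The term $p=0$ is the squared mean, so

$$\operatorname{Var}\Psi^0(y)=\sum_{p\ge1}\frac1{\kappa^pp!}\Big\|\sum_{w=0}^Jc_{p,w}\sum_{l_s\ge0,\ |\mathbf l|\le J-w}\delta_{l_1}\otimes\dots\otimes\delta_{l_p}\Big\|^2 .$$

By (A4) and (A5),

$$\sum_w|c_{p,w}|\le\sum_{j\ge0}|G^{(p+j)}(\bar\delta_0)|\frac{(Ca)^j}{j!}\le C(2T)^pe^{CTa}\varpi .$$

The triangle inequality and Lemma 3 therefore bound the variance by

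$$Ce^{CTa}\varpi^2\sum_{p\ge1}\frac{u^p}{p!}\sum_{l_s\ge0,\ |\mathbf l|\le J}e^{(1/r-2)|\mathbf l|},\qquad u=\frac{CT^2a^{2-1/r}}k=\frac{C(Ta)^2}{L_0}\le CL_0 .$$

Now (3.2) and (A2) give

$$\operatorname{Var}\Psi^0(y)\le C\,\Theta\,\varpi^2\,T^2a_J^{2-1/r}/k\le C\,\Theta\,\varpi^2\,Tna_J^2.\tag{A7}$$

*Averaging over the unit.* Let $\Psi^*$ equal $\Psi^0(y)$ when $\hat P$ satisfies its bound, and $\Phi(T(y-\theta))$ otherwise. We use three facts.

- The conditional density of $\theta$ is bounded, so $E(\varpi\mid W)\le C/T$.
- We have $|\Phi(T(y-\theta))-\mathbf 1(\theta\le y)|\le C\varpi$.
- The moments of $\phi$ of positive order vanish. By Taylor's formula, $E\{\Phi(T(y-\theta))\mid W\}=\int\phi(t)P(\theta\le y-t/T\mid W)\,dt$ is within $CT^{-\alpha}$ of $P(\theta\le y\mid W)$.

With (A3), (A6), (A7) and $T\le\min(n,T_1)$, these facts give both bounds of the lemma for $\Psi^*$.

Clipping cannot increase the distance to the indicator. It changes the mean by at most $E(\Psi^{*2}\mid W)/n\le C(n^{-1}+T_1^{-2\alpha})$. Finally, $\Psi(y)$ differs from the clipped $\Psi^*$ with conditional probability at most $Cn^{-3}$, and both are bounded by $n$. This proves the lemma. $\square$

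**Proof of Lemma 5** Let $X$ be uniform on $Q$. Let $W$ consist of an intercept and independent fair signs, independent of everything else. Given $(A,\xi)$, put

$$m(x)=Ax^\nu/\nu!+B_\xi(x),\qquad Y_j=AX_j^\nu/\nu!+Z_j,$$

where $Z_j\in\{-1,1\}$ has conditional mean $B_\xi(X_j)$. Assumptions 1 and 2 hold, and $\theta=A+t_\xi$.

Let $y^*$ maximize $|D|$ on $[-1,1]$. Under the first law, $(A,\xi)$ has density $f_0(A)$ with respect to $dA\,d\Pi$. Here $f_0$ is a standard Cauchy density, shifted so that $y^*$ is the $\tau$-quantile of $\theta$. The shift is bounded, so $f_0(A)\ge c/(1+A^2)$. Under the second law the density is $f_0+\epsilon u$, for a small constant $\epsilon>0$.

The distribution functions of $\theta$ are $F_0$ and $F_0+\epsilon D$. The function $F_0$ is a mixture of boundedly shifted Cauchy distribution functions. It therefore has bounded Hölder norm, and density bounded below on $[y^*-2,y^*+2]$. For small $\epsilon$, both laws belong to $\mathcal P$, with zero slope coefficients. Their $\tau$-quantiles differ by at least $\epsilon|D(y^*)|/M$.

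Revealing $A$ can only increase the divergence. Let $E_*$ denote expectation with the $Z_j$ replaced by independent fair signs, and put $\mathcal L_\xi=\prod_{j\le k}\{1+Z_jB_\xi(X_j)\}$. The divergence is at most

$$\epsilon^2\int E_*\frac{(\int u\,\mathcal L_\xi\,d\Pi)^2}{\int\mathcal L_\xi\,d\Pi}\,\frac{dA}{f_0(A)}.$$

Let $v(x)=\int B_\xi(x)^2d\Pi\le1/4$. Jensen's inequality and $\log(1+t)\ge t-t^2$ for $|t|\le1/2$ give $\int\mathcal L_\xi\,d\Pi\ge\prod_je^{-v(X_j)}$.

Expand $\mathcal L_\xi$ as a sum over subsets of $\{1,\dots,k\}$. Distinct subsets are orthogonal given the $X_j$, and the empty set contributes nothing. A subset of size $p$ contributes at most

$$e^{p/4}\{Ee^{v(X)}\}^{k-p}\Big\|\int u\,B_\xi^{\otimes p}d\Pi\Big\|^2 .$$

Since $Ee^{v(X)}\le1+2Ev(X)$ and $\binom kpe^{p/4}\le(2k)^p/p!$, the result follows. $\square$

**Proof of Theorem 1(a)** If $\min(n,k)$ is bounded, then $\rho_{n,k}\ge c$ and there is nothing to prove. If $n$ is replaced by $\lfloor e^{c_0k}\rfloor$, then (A1) shows that the new rate is at most $Ck^{-\alpha}\le C\rho_{n,k}$. We may thus assume the conditions of Lemma 4.

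Put $S(b)=E[W\{F(W^T(b-\gamma)\mid W)-\tau\}]$. Assumption 4 gives $t\{F(t\mid w)-\tau\}\ge t^2/(2M^4)$ for $|t|\le2M^2$. Hence, for $\|b\|\le M$,

$$(b-\gamma)^TS(b)\ge\mu_0\|b-\gamma\|^2,\qquad\mu_0=1/(2M^5).$$

Condition on first-block covariates in $\mathcal E$. Lemma 4 gives

$$\|EH_i(b)-S(b)\|\le\mathsf b:=C(T^{-\alpha}+n^{-1}),\qquad E\|H_i(b)\|^2\le\mathsf v:=C(1+nT_1^{-2\alpha}).$$

It follows that $(b-\gamma)^TEH_i(b)\ge\mu_0\|b-\gamma\|^2/2-\mathsf b^2/(2\mu_0)$. The projection is a contraction, and $H_i$ is independent of $b_{i-1}$. So $\mathsf e_i=E\|b_i-\gamma\|^2$ satisfies

$$\mathsf e_i\le\frac{i-1}{i+1}\,\mathsf e_{i-1}+\frac{2\mathsf b^2}{\mu_0^2(i+1)}+\frac{4\mathsf v}{\mu_0^2(i+1)^2}.$$

Multiplying by $i(i+1)$ and summing gives

$$\mathsf e_i\le C(\mathsf b^2+\mathsf v/i).\tag{A8}$$

The event $\mathcal E^c$ adds at most $4M^2Ce^{-cT}\le CT^{-2\alpha}$ to the risk. Since $T^{-\alpha}\le C\rho_{n,k}$, the proof is complete. $\square$

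**Proof of Theorem 1(b) and (c)** If two laws have $n$-sample Kullback–Leibler divergence at most $K$, every test between them has an error probability of at least $e^{-K}/4$ [20, Theorem 2.2]. This divergence is at most $n$ times the chi-square divergence of one unit. For each term of (1.3), it therefore suffices to find two laws separated by that order, with one-unit divergence at most $C/n$. The symbols $a,T,J$ are defined afresh in each step.

We need two preliminary facts. First, if $T\ge1$ and $\|D^{(j)}\|_\infty\le CT^{j-\alpha}$ for $0\le j\le\lceil\alpha\rceil$, then $\|D\|_\alpha\le C$ by interpolation.

Second, fix a smooth $\psi$ supported in $Q$ that equals $x^\nu/\nu!$ on $Q/2$. For $0<a\le1$, put $\psi_a(x)=h^\beta\psi(x/h)$ with $h=a^{1/(\beta-|\nu|)}$. Then

$$\partial^\nu\psi_a(0)=a,\qquad|\psi_a|\le Ca,\qquad\|\psi_a\|^2\le Ca^{1/r}.$$

Lemma 3 applies to the $\psi_{ae^{-l}}$, with $v_l^2=(ae^{-l})^{1/r}$.

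Every series $\sum_{l\ge0}\xi_l\psi_{ae^{-l}}$ with $|\xi_l|\le1$ satisfies Assumption 2. Indeed, a derivative of order $\underline\beta$ of the term with bandwidth $h$ changes between $x$ and $x'$ by at most $Ch^{\beta-\underline\beta}\min(1,|x-x'|/h)$, with $C$ independent of $M$. The terms with $h\le4|x-x'|$ sum geometrically to at most $C|x-x'|^{\beta-\underline\beta}$. For $h>4|x-x'|$, the change vanishes unless $h/4\le|x|\le5h/4$. This leaves boundedly many terms, each with the same bound.

Fix $a_*\le1/2$ so small that all these series are bounded by $1/2$ when $a\le a_*$.

*Step 1: the term $n^{-1/2}$.* In the construction of Lemma 5, take $B_\xi=0$ and compare two Cauchy laws for $A$ whose centres differ by $n^{-1/2}$. Their chi-square divergence is at most $C/n$.

*Step 2: the term $T_1^{-\alpha}$.* By Step 1 we may assume $T:=T_1\le n$. Let $\xi$ be a fair sign, and put

$$a=a_*T^{-\alpha},\qquad B_\xi=\xi\psi_a,\qquad u=\xi\,\zeta(TA).$$

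Then $D(y)=-\frac12\int_{-a}^a\zeta(T(y+t))\,dt$, so $|D(0)|=a$ and $\|D\|_\alpha\le C$. Since $ka^{1/r}\le T/n\le1$, we get $\chi\le Cka^{1/r}/T\le C/n$.

*Step 3: moment matching.* Let $L_1=\min(k,\lambda)$ and let $K\ge1$ be a large constant. Put

$$a=a_*(L_1/k)^r,\qquad J=\lceil KL_1\rceil,\qquad T=J/a,\qquad J'=J+\lceil\alpha\rceil+1.$$

Let $\Xi$ be the $J$-th derivative of $\cos^{J'}(\pi t)\mathbf 1(|t|\le1/2)$, normalized to have supremum norm one. It has $\lceil\alpha\rceil$ continuous derivatives. On $[-1/2,1/2]$ it agrees with a trigonometric polynomial of degree $J'$ in $\pi t$ whose modulus has period one. Bernstein's inequality for trigonometric polynomials gives $\|\Xi^{(j)}\|_\infty\le(\pi J')^j$ for $j\le\lceil\alpha\rceil$. Integration by parts shows that $\Xi'$ is orthogonal to polynomials of degree at most $J$.

Let $\xi$ be uniform on $[-1,1]$, and put

$$B_\xi=\xi\psi_a,\qquad u=2T^{-\alpha}a^{-1}\,\Xi'(A/a+\xi)\,\mathbf 1(|A|\le a/2).$$

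Then $|u|\le CT^{1-\alpha}\le C$ and $D(y)=T^{-\alpha}\Xi(y/a)$. Thus $\|D\|_\alpha\le C$ and $\sup_{|y|\le1}|D|=T^{-\alpha}$. The terms $p\le J$ of $\chi$ vanish.

If $L_1=k$, then $\chi=0$. Taking any $n\ge e^k$ proves part (c). Otherwise, for large $K$,

$$\chi\le Ce^{C\lambda}\sum_{p>J}\frac{(C\lambda)^p}{p!}\le Ce^{C'\lambda-J}\le C/n.$$

We obtain the lower bound $c(k^rL_1^{1-r})^{-\alpha}$. For any fixed $\varepsilon_1\in(0,1)$, this is of order at least $T_2^{-\alpha}$ when $\Lambda>\varepsilon_1\lambda$.

*Step 4: one phase at all scales.* It remains to treat $\Lambda\le\varepsilon_1\lambda$, and we may assume $T_2\le\sqrt n$. We shall choose a large $K_1$, then a large $K_2\ge1$, and then a small $\varepsilon_1$. The constants $c,C$ in this step do not depend on these choices.

Since $\Lambda\ge1$, a small $\varepsilon_1$ forces $n$ to be large. By (A1) it also forces $k\ge n^c$, so that $L=\Lambda^2/\lambda$. Put

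$$a=(L/k)^r=L/T_2,\quad J=\lceil r\log(na)+K_1\Lambda\rceil,\quad T=K_2^2T_2,\quad s=\sqrt{TaJ}=K_2\sqrt{LJ}.$$

For small $\varepsilon_1$ we have $T\ge1$ and $(\lambda\sqrt n)^{-1}\le a\le a_*$, and therefore

$$r\lambda/3\le J\le\lambda,\qquad Ta\le s\le J,\qquad s\ge cK_2\Lambda .$$

Let $\xi$ be uniform on $[0,2\pi]$, and put

$$B_\xi=\sum_{l\ge1}\cos(l\xi)\,\psi_{ae^{-l}},\qquad u=\varphi(A)\cos(J\xi),$$

where $\varphi$ is chosen below. Then $t_\xi=a\sum_{l\ge1}e^{-l}\cos(l\xi)$. Expanding the cosines in exponentials gives

$$c_{\mathbf l}:=\int\cos(J\xi)\prod_{j=1}^p\cos(l_j\xi)\,d\Pi=2^{-p}\,\#\{\text{choices of signs with }\pm l_1\pm\dots\pm l_p=J\}.$$

Thus $0\le c_{\mathbf l}\le1$. Also $c_{\mathbf l}=0$ for $|\mathbf l|<J$, and $c_{\mathbf l}=2^{-p}$ for $|\mathbf l|=J$.

The function $R(t)=\int\mathbf 1(t_\xi\le t)\cos(J\xi)\,d\Pi$ is bounded by one and supported in $[-a,a]$, and $D=\varphi*R$. Its Fourier transform $\hat R(\omega)=\int e^{\mathrm i\omega t}R(t)\,dt$ satisfies

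$$\Gamma(z):=-\frac{\hat R(Tz)}{ae^{-J}}=\sum_{p\ge1}\frac{(\mathrm iTaz)^{p-1}}{p!}\sum_{l_j\ge1}c_{\mathbf l}\,e^{J-|\mathbf l|}.$$

We show that $\Gamma$ is large on the real axis. By (3.1), $|\Gamma(z)|\le3e^{4s}$ for $|z|\le1$. At $z=-\mathrm i\eta$, with $\eta=10^{-4}$, all terms of the series are nonnegative. Take $K_2$ so large that $s\ge600$, and keep only the terms with $p=\lceil s/600\rceil$ and $|\mathbf l|=J$. Using $p\le s/300$, $p!\le p^{p-1}$ and $\binom{J-1}{p-1}\ge(J/p)^{p-1}$, we find

$$\Gamma(-\mathrm i\eta)\ge\frac12\Big(\frac{\eta s^2}{2p^2}\Big)^{p-1}\ge\frac{e^{s/600}}{2e}.$$

Apply Cauchy's formula at $-\mathrm i\eta$ to $\Gamma(z)\exp\{-4s(z^2+2\mathrm iz)\}$ on the lower half of the unit disc. The exponential has modulus at most one on the diameter and at most $e^{-4s}$ on the arc. At $-\mathrm i\eta$ it is at least $e^{-s/1250}$. Hence

$$\frac{e^{s/600-s/1250}}{2e}\le\frac1{2\pi\eta}\int_{-1}^1|\Gamma(x)|\,dx+2.$$

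For large $K_2$, it follows that $\int_{-1}^1|\Gamma|\ge e^{cs}$. By the Cauchy–Schwarz inequality,

$$\mathcal I:=\frac1{2\pi}\int\zeta\Big(\frac\omega{2T}\Big)|\hat R(\omega)|^2d\omega\ge\frac T{4\pi}\big(ae^{-J}e^{cs}\big)^2 .$$

Now $a(na)^{-r}=T_2^{-\alpha}(T_2/T_1)^{r+\alpha}$ and $T_2/T_1\ge e^{-\Lambda}$. Therefore $ae^{-J}\ge T_2^{-\alpha}e^{-(K_1+r+\alpha+1)\Lambda}$. Since $s\ge cK_2\Lambda$, we can choose $K_2$, depending on $K_1$, so that

$$\mathcal I\ge T^{1-2\alpha}.\tag{A9}$$

Define

$$\varphi(A)=\frac{T^{-\alpha}}{\mathcal I}\int2T\phi\big(2T(A+t)\big)R(t)\,dt,\qquad\text{so that}\qquad\hat\varphi(\omega)=\frac{T^{-\alpha}}{\mathcal I}\,\zeta\Big(\frac\omega{2T}\Big)\overline{\hat R(\omega)}.$$

The transform $\hat D=\hat\varphi\hat R$ is nonnegative and supported in $[-2T,2T]$. Thus $D(0)=T^{-\alpha}$ and $\|D^{(j)}\|_\infty\le(2T)^jT^{-\alpha}$, which gives $\|D\|_\alpha\le C$.

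By Plancherel's identity and (A9), $\int\varphi^2\le T^{-2\alpha}/\mathcal I\le1/T$. Since $\hat\varphi$ is supported in $[-2T,2T]$, this implies $\|\varphi\|_\infty\le C$. For $|A|\ge1$, the rapid decay of $\phi$ and (A9) give

$$|\varphi(A)|\le CT^\alpha(T|A|)^{-\alpha-2}\le C(TA)^{-2}.$$

Consequently $|u|\le C/(1+A^2)$ and $\int\varphi^2(1+A^2)\,dA\le C/T$.

Finally, we bound $\chi$ by Lemma 3 and by (3.1) with $\varrho=1/r$. Since $ka^{1/r}=L\le\Lambda$ and $\sqrt{LJ}\le\Lambda$,

$$\chi\le\frac{Ce^{CL}}T\sum_{p\ge1}\frac{(CL)^p}{p!}\sum_{l_j\ge1,\ |\mathbf l|\ge J}e^{-|\mathbf l|/r}\le\frac{CL}T\,e^{-J/r+C\Lambda}\le\frac Cn\,e^{(C-K_1/r)\Lambda}.$$

A large $K_1$ gives $\chi\le C/n$. Lemma 5 now yields a separation of order $T^{-\alpha}$, and hence of order $T_2^{-\alpha}$. $\square$

**Proof of the Remark after Theorem 1** In Steps 1–3, take $Z_j$ normal with mean $B_\xi(X_j)$ and variance one. Step 1 is unchanged. In Steps 2 and 3, put $v=\sum_j\psi_a(X_j)^2$.

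Relative to standard normal $Z_j$ and given the design, the likelihood ratios satisfy $E_*\mathcal L_\xi\mathcal L_{\xi'}=e^{\xi\xi'v}$. Jensen's inequality gives $\int\mathcal L_\xi\,d\Pi\ge e^{-v/2}$. Lemma 5 therefore holds with $\chi$ replaced by

$$E\Big[e^{v/2}\sum_{p\ge1}\frac{v^p}{p!}\int\Big(\int u\,\xi^p\,d\Pi\Big)^2(1+A^2)\,dA\Big].$$

This is at most $CT^{-1}(Ee^{4v}-1)$ in Step 2, and at most $Ce^{-J}Ee^{4v}$ in Step 3. Since $Ee^{4v}\le\exp(Cka^{1/r})$, both bounds are at most $C/n$ when $k\ge\lambda$. $\square$

**Proof of Theorem 2** Put $Q_n(k)=n^{-1/(2\alpha)}\min(T_1,T_2)$. By Theorem 1, uniform root-$n$ consistency is possible exactly when $\liminf Q_n(k_n)>0$.

Multiplying $k$ by $t\ge1$ increases $T_1$ and divides $\Lambda$ by at most $1+\log t$. Since $t^r(1+\log t)^{-2}\ge c$, the function $Q_n$ is nondecreasing up to a constant factor. We also have

$$n^{-1/(2\alpha)}T_1=(k/n^{s_1})^{r/(r+\alpha)},\qquad n^{-1/(2\alpha)}T_2=(k/n^{s_2})^rL^{1-r}.$$

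Fix $t>0$, take $k=\lceil tk_n^*\rceil$, and let $n\to\infty$.

- If $s_1>s_2$, the second quantity diverges and the first tends to $t^{r/(r+\alpha)}$.
- If $s_1<s_2$, the first diverges and $\Lambda\asymp\lambda$, so the second is of order $t^r$.
- If $s_1=s_2$, the first diverges and $\Lambda\asymp\log\lambda$, so the second is again of order $t^r$.

For large $n$, the implied constants do not depend on $t$. Hence $Q_n(k_n)$ stays bounded away from zero if $k_n/k_n^*$ does. It tends to zero along any subsequence on which $k_n/k_n^*\to0$, and it tends to infinity if $k_n/k_n^*\to\infty$. $\square$

**Proof of Theorem 3** By the preceding proof, $T^{-\alpha}=o(n^{-1/2})$. For large $n$ no units are discarded, and $P(\mathcal E^c)\to0$. By (A8), $b_{n_0}-\gamma=O_P(\sqrt{\lambda/n})$.

Condition on the first-block covariates and on the first $n_0$ units. Put $\xi_i=W_i\{\mathbf 1(U_i\le0)-\tau\}$, and let $\bar\xi$ be its average over $i>n_0$. By Lemma 4, $H_i(b)-\xi_i$ has mean $S(b)+o(n^{-1/2})$ and second moment at most $o(1)+C\|b-\gamma\|$. Chebyshev's inequality gives

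$$\hat S(b)=S(b)+\bar\xi+o_P(n^{-1/2})$$

at each of the $q+1$ points used to define $\check\gamma$.

Let $\alpha'=\min(\alpha,2)>1$. By Assumptions 3 and 4, $S(b)=\Delta(b-\gamma)+O(\|b-\gamma\|^{\alpha'})$, and the eigenvalues of $\Delta$ are at least $M^{-2}$. Therefore $\hat\Delta-\Delta=O_P(n^{-(\alpha'-1)/4})$, and

$$\check\gamma-\gamma=\hat\Delta^{-1}\big\{(\hat\Delta-\Delta)(b_{n_0}-\gamma)-\bar\xi+o_P(n^{-1/2})\big\}=-\Delta^{-1}\bar\xi+o_P(n^{-1/2}).$$

Since $n_0=o(n)$, we may replace $\bar\xi$ by the average over all units. Every bound is uniform over $\mathcal P$. The central limit theorem gives the last assertion. $\square$
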